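# Fitting parametric sets to probability distributions in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability $P$ on a separable Hilbert space $H$ is to be approximated by a union $A$ of $k$ parametric sets, possibly of different types:

$$W(A,P)=\int\varphi(d(x,A))\,P(dx)\to\min .$$

Each set comes from a family of subsets of a Euclidean space that satisfies a compactness condition, and it is placed in $H$ by an unknown isometry. The function $\varphi$ is continuous and nondecreasing, and is subject to growth and integrability conditions. If $\varphi(\sqrt s)$ is concave, we prove that optimal parameters exist, and that parameters optimal for $P_n\Rightarrow P$ approach the set of $P$-optimal ones. In infinite dimensions concavity is necessary: without it, a best circle of a prescribed large radius may fail to exist. We also characterize the families for which a best set exists for all admissible $\varphi$ and $P$. For unions of flats and spheres of free radius, degenerate spheres included, existence and convergence hold for every power $\varphi(t)=t^p$, $p>0$.

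*2020 Mathematics Subject Classification.* 60B10, 60B11, 62R10.

*Key words and phrases.* Approximation of distributions, parametric sets, Hilbert space, consistency, $k$-flats, circle fitting.

## 1. Introduction

Summarizing a distribution by a few points, lines or circles leads to a minimization problem over a class of sets. In finite dimensions such problems are handled by compactness. For functional data this tool is missing, because a sequence of lines or circles can stay near the origin while turning into ever new directions.

For sets of $k$ points ($k$-centres) the difficulty has been overcome. The theorem of Pollard (1981) was carried to classes of Banach spaces by Cuesta and Matrán (1988), Pärna (1990) and Lember (2003). Jaffe (2024) treats one-point approximations in metric spaces that admit a weak convergence. These works use the fact that a weak limit of points is again a point. A weak limit of circles, however, may be an ellipse.

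Unions of $k$ general parametric sets were studied by Käärik and Pärna (2004). Their Propositions 4.1–4.3 give existence and convergence when the sample space and the parameter space are finite-dimensional and all $k$ sets are of one type. The later theories of Huckemann (2011), Schötz (2022) and Park and Jung (2023) allow very general parameters. To obtain convergence to the optimal set, they assume a Heine–Borel property or precompactness of the empirical minimizers. In Hilbert space, Aldroubi and Tessera (2011) characterize the families of linear subspaces that admit best least-squares unions for all finite data sets. Failure of existence in a different infinite-dimensional problem, that of centres of mass on spheres, is studied by Tavakoli (2026).

To state the problem, let $(S,d)$ be a separable metric space, and let $A(\Theta)\subset S$ depend on a parameter $\Theta$ from a space with metric $\varrho$. Put

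$$\overline W(\Theta,P)=\int_S\varphi(d(x,A(\Theta)))\,P(dx),\qquad W(P)=\inf_\Theta\overline W(\Theta,P).$$

**Definition 1.1.** For $\varepsilon\ge0$ let $\mathcal U^\varepsilon(P)=\{\Theta:\overline W(\Theta,P)\le W(P)+\varepsilon\}$. The elements of $\mathcal U(P)=\mathcal U^0(P)$ are *optimal*. Given measures $P_n\Rightarrow P$, a sequence $\{\Theta_n\}$ is *asymptotically $\varepsilon$-optimal* if
$$\limsup_n\,[\overline W(\Theta_n,P_n)-W(P_n)]\le\varepsilon .$$

We ask:

1) is $\mathcal U(P)$ non-empty,
2) does every asymptotically $\varepsilon$-optimal sequence approach $\mathcal U^\varepsilon(P)$?

We consider finite-dimensional sets placed in a Hilbert space by unknown isometries, under assumptions A1–A4 and the compactness Property C of Section 2. Theorem 3.1 answers both questions positively when $\varphi(\sqrt s)$ is concave, and for every admissible $\varphi$ when the Hilbert space is finite-dimensional. The sample space may have an additional metric factor, so the theorem contains Propositions 4.1–4.3 of Käärik and Pärna (2004). It allows sets of different types, as those authors expected to be possible, and it needs none of their non-degeneracy assumptions. Theorem 3.2 shows that the concavity condition is exact in infinite dimensions. For $\varphi(t)=t^p$ it reads $p\le2$. Our method relies on orthogonality and does not recover the results on $k$-centres in general Banach spaces.

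Section 2 sets up the model and describes the limits of sequences of parameters. Section 3 contains the two theorems just mentioned. Section 4 drops concavity: it characterizes the families for which optimal sets still always exist, proves convergence with $\varepsilon=0$ under additional conditions, and applies this to flats and spheres.

## 2. Parametric sets with unknown frames

### 2.1. Assumptions

The discrepancy function and the measures are required to satisfy the following conditions, where $x_0\in S$ is fixed.

**A1.** The function $\varphi:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing and not identically zero, $\varphi(0)=0$, and $\varphi(t+1)\le\lambda(1+\varphi(t))$ for some $\lambda$ and all $t$.

**A2.** $\int\varphi(d(x,x_0))\,P(dx)<\infty$.

**A3.** $P_n\Rightarrow P$.

**A4.** The function $\varphi(d(x,x_0))$ is uniformly integrable with respect to $\{P_n\}$.

We write $\psi(s)=\varphi(\sqrt s)$ and $\psi(\infty)=\lim_{t\to\infty}\varphi(t)$.

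**Comments.** The growth condition in A1 is weaker than the $\Delta_2$-condition $\varphi(2t)\le\lambda\varphi(t)$ of Käärik and Pärna (2004). Iterating it gives $\varphi(t+R)\le\lambda_R(1+\varphi(t))$, so A2 and A4 extend to the functions $\varphi(d(x,x_0)+R)$. Hence $\overline W(\Theta,P_n)\to\overline W(\Theta,P)<\infty$ for each fixed $\Theta$, and, as in Lemma 2.2 of that paper,

$$\limsup_n W(P_n)\le W(P).\tag{1}$$

Under A2, the empirical measures of an i.i.d. sample from $P$ satisfy A3 and A4 almost surely, by Varadarajan (1958) and the strong law of large numbers. Our convergence results therefore include strong consistency.

### 2.2. Multiple parametric sets

Let $(M,d_M)$ be a separable metric space and $H$ a separable real Hilbert space. The sample space is $S=M\times H$, with

$$d((z,y),(z',y'))^2=d_M(z,z')^2+|y-y'|^2 .$$

The spaces $M\times\mathbb R^m$ are metrized in the same way. When $M$ is a point we have $S=H$, and when $H=\{0\}$ we have $S=M$.

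A *family* consists of non-empty closed sets $K(\theta)\subset M\times\mathbb R^m$, where $\theta$ ranges over a non-empty metric space $T$ and $m\le\dim H$ is a non-negative integer. A *frame* is a linear isometry $U:\mathbb R^m\to H$. We put

$$A(\theta,U)=\{(z,Uc):(z,c)\in K(\theta)\}\subset S .$$

Given $k$ families $\{K^i(\theta):\theta\in T_i\}$, with dimensions $m_i$ and metrics $\varrho_i$, a *parameter* is a tuple $\Theta=(\theta^i,U^i)_{i\le k}$. Define

$$A(\Theta)=\bigcup_{i\le k}A^i(\theta^i,U^i),\qquad \varrho(\Theta,\tilde\Theta)=\sum_{i\le k}\big(\varrho_i(\theta^i,\tilde\theta^i)+\|U^i-\tilde U^i\|\big),$$

where $\|\cdot\|$ is the operator norm. **Every family in this paper is assumed to have the following property.**

PROPERTY C. For all $\xi\in M\times\mathbb R^m$ and $r\ge0$, the set $\{\theta\in T:d(\xi,K(\theta))\le r\}$ is compact.

In particular, $d(\xi,K(\theta))$ is lower semicontinuous in $\theta$. The frames are unrestricted, and for $\dim H=\infty$, $m\ge1$, they do not form a locally compact space.

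**Examples** (with $S=H$).

a) If $K\subset\mathbb R^{m-1}\subset\mathbb R^m$ is non-empty and compact, the family $K(\theta)=\theta+K$, $\theta\in\mathbb R^m$, produces all congruent copies of $K$ in $H$. Circles of a prescribed radius arise with $m=3$.

b) The family $K(\theta)=\mathbb R^j\times\{\theta\}$, $\theta\in\mathbb R$, produces all $j$-flats, that is, all $j$-dimensional affine subspaces.

c) Equip the non-empty closed subsets of $\mathbb R^m$ with the Busemann metric $\sup_\xi e^{-|\xi|}|d(\xi,K)-d(\xi,K')|$. Any closed class $T$ of such sets, parameterized by itself, has Property C. This is the compactness theorem for set convergence (Rockafellar and Wets (1998), Chapter 4).

**Remark 2.1.** The setting of Käärik and Pärna (2004) is the case $H=\{0\}$, with $M$ and $T$ finite-dimensional normed spaces. (Replacing sets by their closures does not change the loss.) Their Property B says that the parameters of the sets meeting a given ball form a bounded set. Their Property A says that non-empty intersections of the sets with a ball depend uniformly continuously on $\theta$ in the Hausdorff distance.

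These two properties imply Property C. The sublevel set is bounded by B. If $\theta_n\to\theta$ and $d(\xi,K(\theta_n))\le r$, then A, applied to a large ball about $\xi$, gives $d(\xi,K(\theta))\le r$. So the sublevel set is also closed.

### 2.3. Generalized parameters

A linear map $G:\mathbb R^m\to H$ is a *generalized frame* if there are frames $U_n$ with $U_nc\to Gc$ weakly for every $c$. Such a map is a contraction, that is, $\|G\|\le1$. For a contraction $G$ put $N_G=(\mathrm{Id}-G^*G)^{1/2}$.

We use the dilation of Halmos (1950). Let $\dim H=\infty$, and let $\Pi_L$ be the orthogonal projection onto a finite-dimensional subspace $L$. For a contraction $G$ with range in $L$, the frames $U$ with $\Pi_LU=G$ are exactly the maps

$$U=G+VN_G,\qquad V:\mathbb R^m\to L^\perp\ \text{a linear isometry}.\tag{2}$$

Indeed, such a map preserves norms, and the converse is the polar decomposition of $U-G$. Letting $V$ tend weakly to zero shows that for $\dim H=\infty$ every contraction is a generalized frame. For $\dim H<\infty$ every generalized frame is a frame.

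For $x=(z,y)\in S$ define

$$Q(x;\theta,G)=\inf_{(z',c)\in K(\theta)}\big[d_M(z,z')^2+|y|^2-2\langle y,Gc\rangle+|c|^2\big].\tag{3}$$

For a frame $U$ we have $Q(x;\theta,U)=d(x,A(\theta,U))^2$. Completing the square in two ways gives

$$Q(x;\theta,G)=\inf_{(z',c)\in K(\theta)}\big[d_M(z,z')^2+|y-Gc|^2+|N_Gc|^2\big],\tag{4}$$

$$Q(x;\theta,G)=d\big((z,G^*y),K(\theta)\big)^2+|y|^2-|G^*y|^2 .\tag{5}$$

Inserting one fixed point of $K(\theta)$ in (3), we obtain a constant $R_\theta$, independent of $G$, with

$$Q(x;\theta,G)^{1/2}\le d(x,x_0)+R_\theta .\tag{6}$$

A *generalized parameter* is a tuple $\Gamma=(\theta^i,G^i)_{i\in I}$, where $I\subset\{1,\dots,k\}$ and the $G^i$ are generalized frames. With the convention $\min\emptyset=\infty$, put

$$Q_\Gamma(x)=\min_{i\in I}Q^i(x;\theta^i,G^i),\qquad \overline W(\Gamma,P)=\int\psi(Q_\Gamma)\,dP .$$

A finite-dimensional subspace $L\subset H$ *carries* $\Gamma$ if it contains the ranges of all the $G^i$. An *$L$-completion* of $\Gamma$ is then a parameter whose components with $i\in I$ have the form $(\theta^i,U^i)$ with $\Pi_LU^i=G^i$. Its other components are arbitrary.

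**Lemma 2.1.** *Under A1 and A2, every generalized parameter satisfies $\overline W(\Gamma,P)\ge W(P)$.*

*Proof.* This is clear for $I=\emptyset$. Otherwise take frames $U^i_n$ tending weakly to $G^i$. Then $(U_n^i)^*y\to(G^i)^*y$ for every $y$. By (5), (6) and dominated convergence, the loss of $\bigcup_{i\in I}A^i(\theta^i,U^i_n)$ tends to $\overline W(\Gamma,P)$. Adding the missing components cannot increase the loss. □

**Lemma 2.2.** *Assume A1 and A3. Every sequence of parameters $\{\Theta_n\}$ has a subsequence along which, for some generalized parameter $\Gamma$,*

a) $\liminf_n\overline W(\Theta_n,P_n)\ge\overline W(\Gamma,P)$;

b) *for every $L$ carrying $\Gamma$ there are $L$-completions $\Theta_n'$ of $\Gamma$ with $\varrho(\Theta_n,\Theta'_n)\to0$.*

*Proof.* Fix $z_0\in M$. The distance from $(z_0,0)$ to $A^i(\theta^i_n,U^i_n)$ equals $d((z_0,0),K^i(\theta^i_n))$. Pass to a subsequence on which, for each $i$, this distance either is bounded or tends to infinity. Let $I$ be the set of indices of the first kind. By Property C and weak compactness we may assume that $\theta^i_n\to\theta^i$ and $U^i_n\to G^i$ weakly for $i\in I$. This defines $\Gamma$.

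a) The function $d(\xi,K^i(\theta))$ is 1-Lipschitz in $\xi$ and lower semicontinuous in $\theta$. Hence (5) gives
$$\liminf_n d(x,A(\Theta_n))^2\ge Q_\Gamma(x),\qquad x\in S.$$
By the Skorokhod representation in separable metric spaces (Dudley (2002), Theorem 11.7.2), there are $X_n\sim P_n$ and $X\sim P$ with $X_n\to X$ almost surely. Then $\liminf_n d(X_n,A(\Theta_n))^2\ge Q_\Gamma(X)$ almost surely, and Fatou's lemma applies.

b) For $i\notin I$ keep the component of $\Theta_n$. Fix $i\in I$ and omit it from the notation. If $\dim H<\infty$, then $U_n\to G$ in norm, and we take the component $(\theta,G)$.

If $\dim H=\infty$, put $G_n=\Pi_LU_n$. Since $L$ is finite-dimensional, $G_n\to G$ in norm, and so $N_{G_n}\to N_G$. Write $U_n=G_n+V_nN_{G_n}$ as in (2). The frame $U'_n=G+V_nN_G$ satisfies $\Pi_LU'_n=G$ and $\|U_n-U_n'\|\to0$. We take the component $(\theta,U_n')$. □

**Lemma 2.3.** *Assume A1–A4 and let $\varepsilon\ge0$. Suppose that each $\Gamma$ with $\overline W(\Gamma,P)\le W(P)+\varepsilon$ is carried by some $L$ for which all $L$-completions lie in $\mathcal U^\varepsilon(P)$. Then $\mathcal U^\varepsilon(P)\ne\emptyset$, and $\varrho(\Theta_n,\mathcal U^\varepsilon(P))\to0$ for every asymptotically $\varepsilon$-optimal sequence.*

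*Proof.* Asymptotically $\varepsilon$-optimal sequences exist, since each $W(P_n)$ is finite. Apply Lemma 2.2 to an arbitrary subsequence of such a sequence. Part a) and (1) give $\overline W(\Gamma,P)\le W(P)+\varepsilon$. Part b) then provides $\Theta'_n\in\mathcal U^\varepsilon(P)$ with $\varrho(\Theta_n,\Theta'_n)\to0$ along a further subsequence. Both assertions follow. □

## 3. Arbitrary families of sets

Here we determine the discrepancy functions for which Property C alone is sufficient.

### 3.1. Existence and convergence of optimal parameters

The next lemma says that under concavity a generalized parameter can be completed at no cost, provided that finitely many directions are avoided.

**Lemma 3.1.** *Assume A1 and A2, and let $\dim H<\infty$ or $\psi$ be concave. Then every $\Gamma$ is carried by a subspace $L$ such that all $L$-completions $\Theta$ satisfy $\overline W(\Theta,P)\le\overline W(\Gamma,P)$.*

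*Proof.* The case $I=\emptyset$ is trivial, and for $\dim H<\infty$ we take $L=H$. So let $I\neq\emptyset$, $\dim H=\infty$ and $\psi$ be concave.

Let $L_0$ be the span of the ranges of the $G^i$. Let $E$ be the Hilbert space of tuples $V=(V^i)_{i\in I}$ of linear maps $V^i:\mathbb R^{m_i}\to L_0^\perp$, with inner product $\langle Z,V\rangle=\sum_i\operatorname{tr}((Z^i)^*V^i)$. The set
$$\mathcal B=\{V\in E:\|V^i\|\le1\text{ for all }i\}$$
is a convex neighbourhood of zero. For $V\in\mathcal B$ the maps $G^i+V^iN_{G^i}$ are contractions, and we put

$$F(V)=\int\psi\Big(\min_{i\in I}Q^i\big(x;\theta^i,G^i+V^iN_{G^i}\big)\Big)P(dx).$$

By (3), the argument of $\psi$ is an infimum of affine functions of $V$. Since $\psi$ is concave and nondecreasing, $F$ is concave. By (6), $F$ is bounded on $\mathcal B$.

A concave function that is bounded near a point is continuous there and has a supergradient there (Ekeland and Temam (1976), Chapter I). Thus for some $Z\in E$,

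$$F(V)\le F(0)+\langle Z,V\rangle,\qquad V\in\mathcal B .$$

Let $L$ be spanned by $L_0$ and the ranges of the $Z^i$. It is finite-dimensional. By (2), an $L$-completion $\Theta$ has frames $U^i=G^i+V^iN_{G^i}$, $i\in I$, where the $V^i$ are isometries into $L^\perp$. Hence $V\in\mathcal B$ and $\langle Z,V\rangle=0$. It follows that
$$\overline W(\Theta,P)\le F(V)\le F(0)=\overline W(\Gamma,P).\qquad□$$

**Theorem 3.1.** *Let $S=M\times H$, assume A1–A4, and let each of the $k$ families have Property C. Suppose that $s\mapsto\varphi(\sqrt s)$ is concave or that $\dim H<\infty$. Then $\mathcal U(P)$ and all $\mathcal U(P_n)$ are non-empty. For every $\varepsilon\ge0$, each asymptotically $\varepsilon$-optimal sequence satisfies $\varrho(\Theta_n,\mathcal U^\varepsilon(P))\to0$. In particular,*

$$\sup_{\Theta\in\mathcal U^\varepsilon(P_n)}\varrho(\Theta,\mathcal U^\varepsilon(P))\to0 .$$

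*Proof.* Lemma 3.1 verifies the hypothesis of Lemma 2.3 for every $\varepsilon\ge0$. This gives $\mathcal U(P)\neq\emptyset$ and the convergence. The supremum tends to zero because every choice of $\Theta_n\in\mathcal U^\varepsilon(P_n)$ is asymptotically $\varepsilon$-optimal. Finally, each $P_n$ satisfies A2 by A4, so the existence statement applies to it, with a constant sequence of measures. □

**Remark 3.1.** The sequence $\{\Theta_n\}$ need not have a convergent subsequence. For $P_n=P=\delta_0$, all unit circles through the origin are optimal, and for $\dim H=\infty$ they do not form a precompact set. Thus the precompactness assumed in the general theories cited in Section 1 can fail here.

**Remark 3.2.** The sets have to be finite-dimensional, even for $\varphi(t)=t^2$. Let $e_0,e_1,\dots$ be orthonormal and let $H$ be the closed span of $e_1,e_2,\dots$. Let $P$ be concentrated on $K_0=\{0\}\cup\{2^{-j}e_j:j\ge1\}$ and charge each of its points. We fit isometric copies in $H$ of the compact set $K=K_0\cup\{10e_0\}$.

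Fixing $e_1,\dots,e_n$, sending $e_0$ to $e_{n+1}$ and shifting the remaining vectors shows that the infimum of the loss is zero. A copy of zero loss must contain $K_0$. The isometry then fixes the accumulation point $0$ and, by comparison of norms, every point of $K_0$. The image of $10e_0$ would be a non-zero vector orthogonal to $H$, which is impossible.

### 3.2. Necessity of concavity

**Theorem 3.2.** *Let $S=H$ be infinite-dimensional, let $\varphi$ satisfy A1, and suppose that $\varphi(\sqrt s)$ is not concave. Then for every sufficiently large $R$ there is a probability $P$ with bounded support such that $W(A,P)$ has no minimum over the circles $A$ of radius $R$.*

*Proof.* The distribution will consist of two heavy atoms, which hold the circle in place, and a light cloud between them, which is spread over all the remaining directions.

*Step 1: constants.* On some interval $[s_1,s_2]$ the function $\psi$ passes strictly below its chord $l$. For small $\gamma>0$, the function $\psi(s)-l(s)+\gamma(s-s_1)(s_2-s)$ attains its minimum over this interval at an interior point $s_0$. Hence, for some $\mu$,
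$$\psi(s)\ge\psi(s_0)+\mu(s-s_0)+\gamma(s-s_0)^2,\qquad s\in[s_1,s_2].$$
Taking $s=s_1$ shows that $\mu>0$. So, with $r=\sqrt{s_0}$, there is $b\in(0,r)$ such that

$$\varphi(t)>\varphi(r)+\mu(t^2-r^2)\quad\text{whenever }0<|t-r|\le b.\tag{7}$$

Let $t_0=\max\{t:\varphi(t)=0\}$, take any $R\ge100(r+t_0+1)$, and put

$$\eta=\min(1,b/4),\qquad t_1=t_0+\eta,\qquad r_0=\sqrt{r^2-\eta^2},\qquad \rho_0=R-r_0 .$$

Then $r_0\ge r-\eta>3\eta$.

For $\kappa>0$ let $t_\kappa$ minimize $\varphi(t)-\kappa(R+t)^4$ on $[0,t_1]$. We have $t_\kappa\ge t_0$ and $\varphi(t_\kappa)\le\kappa[(R+t_\kappa)^4-(R+t_0)^4]$. As $\kappa\to0$, this gives first $t_\kappa\to t_0$ and then $\varphi(t_\kappa)=o(\kappa)$. Define $\ell>0$, $w$ and $J_0$ by

$$\ell^2=(R+t_\kappa)^2-\rho_0^2,\qquad w=\frac{4\kappa\rho_0(R+t_\kappa)^2}{\mu r_0},\qquad J_0=2\varphi(t_\kappa)+w\varphi(r).$$

Since $\ell^2=(t_\kappa+r_0)(2R+t_\kappa-r_0)$, we have $Rr_0\le\ell^2\le0.0201R^2$. The ratio $w/\kappa$ has a positive finite limit, and $\varphi(r+\eta)>\varphi(r)$ by (7). We can therefore fix $\kappa$ so small that

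$$J_0<\varphi(t_1),\qquad J_0<w\varphi(r+\eta).\tag{8}$$

*Step 2: the distribution.* Let $e,e_1,e_2,\dots$ be an orthonormal basis of $H$. Let $Y$ take each of the values $\pm\eta e_j$ with probability $2^{-j-1}$, and put
$$P=\frac{\delta_{\ell e}+\delta_{-\ell e}+w\,\mathrm{Law}(Y)}{2+w}.$$
For a circle $A$ write $d_\pm=d(\pm\ell e,A)$ and

$$J(A)=(2+w)W(A,P)=\varphi(d_+)+\varphi(d_-)+w\,\mathbb E\varphi(d(Y,A)).$$

Let $a$ be the centre of $A$, let $\Pi$ be the projection onto the two-dimensional subspace parallel to its plane, and put $\Pi^\perp=\mathrm{Id}-\Pi$. Then

$$\begin{aligned}d(y,A)^2&=|\Pi^\perp(y-a)|^2+(|\Pi(y-a)|-R)^2\\&=|y-a|^2+R^2-2R|\Pi(y-a)|.\end{aligned}\tag{9}$$

For a unit vector $\nu\perp e$, let $A_\nu$ be the circle of radius $R$ with centre $\rho_0\nu$ in the plane spanned by $e$ and $\nu$. For this circle (9) gives
$$d_\pm=t_\kappa,\qquad d(0,A_\nu)=r_0,\qquad d(Y,A_\nu)^2=r^2+2r_0\langle Y,\nu\rangle.$$
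In particular $|d(Y,A_\nu)-r|\le2\eta$. The variable $\langle Y,\nu\rangle$ has mean zero and is not almost surely zero, so (7) yields $J(A_\nu)>J_0$. On the other hand, $J(A_{e_j})\to J_0$ as $j\to\infty$.

It therefore suffices to prove that a circle $A$ of radius $R$ with $J(A)\le J_0$ must be one of the $A_\nu$. Fix such a circle.

*Step 3: localization.* Put
$$\rho=|\Pi a|,\quad \rho_\pm=|\Pi(\pm\ell e-a)|,\quad q_\pm=|\Pi^\perp(\pm\ell e-a)|,\quad\alpha=|\Pi^\perp e|.$$
The parallelogram identity gives

$$B:=\tfrac12(\rho_+^2+\rho_-^2)=\rho^2+\ell^2-\ell^2\alpha^2,\qquad q_+^2+q_-^2\ge2\ell^2\alpha^2 .$$

By (8), $u_\pm:=|\rho_\pm-R|\le d_\pm<t_1\le R/100$. Since $q_\pm^2=d_\pm^2-u_\pm^2$,

$$(R+d_\pm)^2-\rho_\pm^2\ge(d_\pm-u_\pm)(2R+d_\pm+u_\pm)\ge2q_\pm^2.\tag{10}$$

Averaging (10) over the two signs gives $\rho^2+\ell^2\le(R+t_1)^2\le1.0201R^2$. Also $\rho_\pm\ge0.99R$, and so $\rho^2\ge B-\ell^2\ge0.96R^2$. From
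$$\rho^2-\rho_0^2\le(R+t_1)^2-(R+t_\kappa)^2\le2.02R\eta$$
we get $\rho\le\rho_0+2\eta$. Hence $d(0,A)\ge R-\rho\ge r-3\eta$.

If $d(0,A)\ge r+2\eta$, then $J(A)\ge w\varphi(r+\eta)$, contrary to (8). We conclude that $|d(Y,A)-r|\le4\eta\le b$. Now (7) and the definition of $t_\kappa$ imply

$$\begin{aligned}J(A)-J_0\ge{}&\kappa\big[(R+d_+)^4+(R+d_-)^4-2(R+t_\kappa)^4\big]\\&+w\mu\big[\mathbb E\,d(Y,A)^2-r^2\big].\end{aligned}\tag{11}$$

*Step 4: the two terms of (11).* Put $\nu=\Pi a/\rho$ and $\beta=\langle e,\nu\rangle$. Then $\rho_\pm^2=B\mp2\ell\rho\beta$. By (10), $(R+d_\pm)^4\ge\rho_\pm^4+4\rho_\pm^2q_\pm^2$. Moreover $2B^2\ge2(\rho^2+\ell^2)^2-4.1R^2\ell^2\alpha^2$. Using also $\ell^2\ge Rr_0$, we obtain

$$\begin{aligned}(R+d_+)^4+(R+d_-)^4&\ge2B^2+8\ell^2\rho^2\beta^2+7.8R^2\ell^2\alpha^2\\&\ge2(\rho^2+\ell^2)^2+R^3r_0(\alpha^2+\beta^2).\end{aligned}$$

Next, let $\tau\perp\nu$ be a unit vector in the range of $\Pi$. Since $Y\perp e$,
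$$\langle Y,\tau\rangle^2\le\eta^2(1-\langle e,\tau\rangle^2)=\eta^2(\alpha^2+\beta^2).$$
As $\rho-\langle Y,\nu\rangle\ge R/2$, it follows that
$$|\Pi(Y-a)|=\sqrt{(\rho-\langle Y,\nu\rangle)^2+\langle Y,\tau\rangle^2}\le\rho-\langle Y,\nu\rangle+\frac{\eta^2(\alpha^2+\beta^2)}R .$$
By (9) and $\mathbb EY=0$,
$$\mathbb E\,d(Y,A)^2\ge\eta^2+|\Pi^\perp a|^2+(R-\rho)^2-2\eta^2(\alpha^2+\beta^2).$$

Put $g(t)=2\kappa(t^2+\ell^2)^2+w\mu(R-t)^2$. Inserting the two estimates in (11), we arrive at

$$0\ge g(\rho)-g(\rho_0)+w\mu|\Pi^\perp a|^2+(\kappa R^3r_0-2w\mu\eta^2)(\alpha^2+\beta^2).$$

The function $g$ is strictly convex, and $g'(\rho_0)=0$ by the choice of $w$. The last coefficient is positive, because $2w\mu\eta^2\le9\kappa R^3\eta^2/r_0$ and $3\eta<r_0$. Therefore $\rho=\rho_0$, $\Pi^\perp a=0$ and $\alpha=\beta=0$. This means that $A=A_\nu$. □

**Corollary 3.1.** *Let $S=H$ be infinite-dimensional and let $\varphi$ satisfy A1. Optimal parameters exist for all families with Property C and all $P$ satisfying A2 if and only if $\varphi(\sqrt s)$ is concave. For $\varphi(t)=t^p$ and any $R>0$, a best circle of radius $R$ exists for every $P$ with finite $p$-th moment if and only if $p\le2$.*

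*Proof.* Combine Theorems 3.1 and 3.2 with Example a). For powers, the radius can be changed by scaling. □

## 4. Approximation without concavity

Throughout this section $S=H$ and $\dim H=\infty$. We look for the families to which the obstruction of Theorem 3.2 does not apply.

### 4.1. Existence of optimal parameters

PROPERTY D. For every $\theta\in T$ and every contraction $G:\mathbb R^m\to H$ there are $\theta'\in T$ and a frame $U'$ such that $d(y,A(\theta',U'))^2\le Q(y;\theta,G)$ for all $y\in H$.

PROPERTY E. For every $\theta\in T$ and every contraction $G$ there are $\theta'\in T$ and a frame $U'$ such that $GK(\theta)\subset A(\theta',U')$.

By (4), Property E implies Property D. The idea of dominating weak limits by members of the class is used for linear subspaces by Aldroubi and Tessera (2011).

**Theorem 4.1.** *For a family with Property C and $k=1$, the following are equivalent:*

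a) *the family has Property D;*

b) *$\mathcal U(P)\neq\emptyset$ for all $\varphi$ and $P$ satisfying A1 and A2.*

*Moreover, b) holds for unions from any $k$ families with Properties C and D.*

*Proof.* Let all $k$ families have Property D. Lemma 2.2 a), applied to a minimizing sequence with $P_n=P$, gives $\Gamma$ with $\overline W(\Gamma,P)\le W(P)$. Replace each component of $\Gamma$ by the one provided by Property D, and choose the missing components arbitrarily. The resulting parameter is optimal.

Conversely, assume b). Fix $\theta$ and $G$, and write $Q(y)=Q(y;\theta,G)$ and $L=G\mathbb R^m$. For an integer $r>Q(0)^{1/2}$ put
$$Z_r=\{y:Q(y)\le r^2\},\qquad\varphi(t)=\max(t-r,0).$$
Let $P$ have a finite first moment, be concentrated on a countable dense subset of $Z_r$, and charge each point of that subset. Lemma 2.1 gives $W(P)=0$. By b) and continuity, some $A_r=A(\theta_r,U_r)$ satisfies $d(y,A_r)\le r$ on $Z_r$.

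Given $y\in Z_r$, choose $h$ orthogonal to $y$, $L$ and $U_r\mathbb R^m$, with $|h|^2=r^2-Q(y)$. By (3), $Q(y+h)=r^2$. Hence
$$d(y,A_r)^2+|h|^2=d(y+h,A_r)^2\le r^2,$$
that is,

$$d(y,A_r)^2\le Q(y),\qquad y\in Z_r.\tag{12}$$

The function $Q$ is invariant under orthogonal operators that are the identity on $L$. So (12) persists when $U_r$ is composed with such an operator. We may therefore assume that all $U_r$ have their ranges in one subspace of dimension $\dim L+m$.

By (12), $d(0,K(\theta_r))^2\le Q(0)$. By Property C, along a subsequence $\theta_r\to\theta'$ and $U_r\to U'$ in norm, where $U'$ is a frame. Every $y$ lies in $Z_r$ for large $r$. Thus (5), (12) and lower semicontinuity give $d(y,A(\theta',U'))^2\le Q(y)$ for all $y$. □

**Remark 4.1.** The implication from b) to a) uses functions $\varphi$ that vanish near zero. These satisfy A1 but not the $\Delta_2$-condition. We do not claim that existence for all powers alone forces Property D.

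### 4.2. Convergence of optimal parameters

A family is *translation invariant* if the class of its sets $A(\theta,U)$ is closed under translations of $H$.

**Theorem 4.2.** *Assume A1–A4, let each of the $k$ families have Property C, and suppose that one of the following conditions holds:*

a) *each family has Property E, and $\varphi$ is strictly increasing;*

b) *each family has Property D and is translation invariant, $\varphi$ is continuously differentiable, $\varphi'(0)=0$, and $0<\varphi'(t)\le\lambda'(1+\varphi(t))$ for some $\lambda'$ and all $t>0$.*

*Then $\mathcal U(P)$ and all $\mathcal U(P_n)$ are non-empty, and every asymptotically $0$-optimal sequence satisfies $\varrho(\Theta_n,\mathcal U(P))\to0$. In particular,*
$$\sup_{\Theta\in\mathcal U(P_n)}\varrho(\Theta,\mathcal U(P))\to0 .$$

*Proof.* Existence follows from Theorem 4.1. We verify the hypothesis of Lemma 2.3 with $\varepsilon=0$.

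Let $\overline W(\Gamma,P)\le W(P)$. In both cases $\varphi$ is strictly increasing, so $W(P)<\psi(\infty)$ and $I\ne\emptyset$. Construct an optimal union $A^*$ from $\Gamma$ as in the proof of Theorem 4.1, using Property E in case a). Put $f(y)=d(y,A^*)$. Then $f^2\le Q_\Gamma$ everywhere. Since $\int\varphi(f)\,dP\ge\overline W(\Gamma,P)$, we have $f^2=Q_\Gamma$ almost everywhere.

Consider a point $y$ where equality holds. The sets $K^i(\theta^i)$ are closed, so the infimum in (3) is attained. Thus for some $i\in I$ and $c\in K^i(\theta^i)$, writing $G=G^i$,

$$f(y)^2=Q_\Gamma(y)=|y-Gc|^2+|N_Gc|^2 .\tag{13}$$

It is enough to prove that $N_Gc=0$ for almost every $y$. Indeed, (2) then gives $U^ic=Gc$ for every $L$ carrying $\Gamma$ and every $L$-completion $\Theta$. Hence $d(y,A(\Theta))^2\le Q_\Gamma(y)$ almost everywhere, and $\Theta$ is optimal.

In case a) we have $Gc\in A^*$, so $f(y)\le|y-Gc|$, and (13) gives $N_Gc=0$.

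In case b) the claim is immediate if $f(y)=0$. For $f(y)>0$ we adapt the argument which shows that the Voronoi boundaries of optimal $k$-centres carry no mass (cf. Graf and Luschgy (2000), Theorem 4.2). The function $f(y)^2-|y|^2$ is concave, so the one-sided derivative
$$\delta(y,h)=\lim_{t\downarrow0}\frac{f(y+th)^2-f(y)^2}{t}$$
exists for all $y$ and $h$. Let $a$ be a point of $A^*$ nearest to $y$; it exists because $A^*$ is closed and finite-dimensional. Both $|y+th-a|^2$ and $|y+th-Gc|^2+|N_Gc|^2$ bound $f(y+th)^2$ from above, with equality at $t=0$. Hence

$$\delta(y,h)\le2\langle y-a,h\rangle,\qquad\delta(y,h)\le2\langle y-Gc,h\rangle .\tag{14}$$

By translation invariance and optimality, $\int[\varphi(f(y+th))-\varphi(f(y))]\,P(dy)\ge0$. For $0<t\le1$, the integrand divided by $t$ is bounded in absolute value by the integrable function $\lambda'|h|(1+\varphi(f(y)+|h|))$. Letting $t\downarrow0$ and using $\varphi'(0)=0$, we find
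$$\int_{\{f>0\}}\frac{\varphi'(f(y))}{2f(y)}\,\delta(y,h)\,P(dy)\ge0 .$$

Add these inequalities for $h$ and $-h$. By (14), $\delta(y,h)+\delta(y,-h)\le0$, so this sum vanishes almost everywhere on $\{f>0\}$. Where it vanishes, both inequalities in (14) are equalities, and $\langle a-Gc,h\rangle=0$.

Letting $h$ run through an orthonormal basis, we obtain $a=Gc$ for almost every $y$ with $f(y)>0$. Then $f(y)=|y-Gc|$, and (13) gives $N_Gc=0$. □

### 4.3. Flats and spheres

A *$j$-sphere* is the boundary of a ball of positive radius in a $(j+1)$-flat. A *generalized $j$-sphere* is a $j$-sphere, a $j$-flat or a point. Degenerate members have to be admitted already in the plane, where a line may fit better than every circle (see Chernov, Huang and Ma (2012)).

The generalized $j$-spheres of $\mathbb R^{j+2}$ form a closed class in the sense of Example c). To see this, consider spheres that meet a fixed ball. Write each as
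$$\{a+v:v\in E,\ \kappa|v|^2=2\langle v,\nu\rangle\},$$
where $a$ lies in that ball, $E$ is a $(j+1)$-dimensional subspace and $\nu\in E$ is a unit vector. Along a subsequence $a$, $E$, $\nu$ and $\kappa\in[0,\infty]$ converge. The sets then converge to a $j$-flat, a $j$-sphere or a point, according as the limit of $\kappa$ is zero, finite and positive, or infinite.

This family therefore has Property C. It produces all generalized $j$-spheres of $H$, so it is translation invariant.

**Lemma 4.1.** *The family of $j$-flats has Property E. The family of generalized $j$-spheres has Property D.*

*Proof.* A linear map sends a point to a point and a $j$-flat into a $j$-flat. It remains to consider a $j$-sphere $K$, lying in a $(j+1)$-flat $F_0$, and a contraction $G$. If $G$ is not injective on $F_0$, then $GK$ lies in a $j$-flat, which has the required property by (4).

Otherwise $F=GF_0$ is a $(j+1)$-flat. We use the familiar fact that on a sphere the function $|c|^2$ coincides with an affine function. By injectivity there is an affine function $l$ on $F$ with $l(Gc)=|c|^2$ for $c\in K$. The set
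$$B=\{a\in F:|a|^2\le l(a)\}$$
contains $GK$, because $G$ is a contraction. It is therefore a closed ball of positive radius in $F$. Its boundary $A'$ is a $j$-sphere, on which $|a|^2=l(a)$. An affine function attains its minimum over $B$ on $A'$. Hence, for all $y\in H$,

$$\begin{aligned}d(y,A')^2&=|y|^2+\min_{a\in B}\big[l(a)-2\langle y,a\rangle\big]\\&\le|y|^2+\min_{c\in K}\big[|c|^2-2\langle y,Gc\rangle\big]=Q(y;K,G).\qquad□\end{aligned}$$

**Corollary 4.1.** *Assume A1–A4. The conclusions of Theorem 4.2 hold*

a) *for unions of $k$ flats of prescribed dimensions, with any strictly increasing $\varphi$;*

b) *for unions of $k$ flats and generalized spheres of prescribed dimensions, in any combination, with $\varphi(t)=t^p$ and any $p>0$.*

*Proof.* Part a) follows from Lemma 4.1 and Theorem 4.2 a). Part b) follows from Theorem 3.1 for $p\le2$, and from Lemma 4.1 and Theorem 4.2 b) for $p>2$. □
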